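\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\ones}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\UBS}{\mathsf{UBS}}
\newcommand{\defined}{\triangleq}

\title{Short Proofs of the Utility Guarantees for\\ Differentially Private Synthetic Relational Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alim, Wang, Gulati, Srivastava, and Azizan generate differentially private relational databases by fitting a weighted bi-adjacency matrix to noisy marginals and then rounding it with a recursive sampler. Their utility guarantee has two parts. The fitting error is bounded through the geometry of convex projections, and the rounding error through the theory of negative association. In this paper, we prove both parts without these tools. The first follows by comparing two values of the least-squares objective. The second follows from one identity and one induction, which also shows that the sampler is unbiased. The proofs are self-contained and give stronger bounds for the same algorithm: the factor $8$ in front of the optimal error becomes $1$, and the rounding bound no longer grows with the size of the matrix.
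\end{abstract}

\section{Introduction}

Sensitive data are often stored in several linked tables, and a useful synthetic copy has to reproduce the links as well as the records. \citet{alim2024} gave a differentially private (DP) algorithm for this task. Starting from two synthetic tables, it measures the cross-table marginals of the real database with Gaussian noise, fits fractional links to these measurements, and rounds the result to a prescribed number of actual links.

The main theoretical result of that work is a utility guarantee in two parts. The utility theorem (their Section~7) bounds the error of the fractional solution, and the concentration theorem (their Section~5) bounds the error added by rounding. Both statements are short, which leads to the question studied here:
\begin{center}
\emph{Can these guarantees be read directly from the steps of the algorithm?}
\end{center}

The existing proofs take an indirect route. For the fitting error, they set up a third, auxiliary least-squares problem and compare it with the private and non-private ones, using two lemmas on Euclidean projections and a triangle inequality. For the rounding error, they first prove unbiasedness by induction. They then show that the sampled indicators are negatively associated \citep{joagdev1983} and invoke Hoeffding's inequality for such variables \citep{dubhashi1998}. This takes six lemmas and two more inductions, and it requires controlling the covariance of arbitrary monotone functions of the sample.

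Our main contribution is a direct proof of each part. For fitting, the output has a noisy loss no larger than that of the non-private optimum, and expanding this inequality leaves only a maximum of Gaussian variables (Theorem~\ref{thm:utility}). For rounding, we follow the query through the recursion instead of the joint law of the sample. The error of a call is a sum of conditionally independent centered terms, minus the error of the recursive call on an averaged query (Theorem~\ref{thm:sampling}).

This approach has three advantages. First, its only tools are Hoeffding's lemma for a single variable and the Chernoff bound, both proved in Appendix~\ref{apx:background}. No lemma of \citet{alim2024} is used. Second, it improves both bounds. Third, it does not need the feasible set to be convex or the solver to be exact.

\subsection*{Related Work}

Fitting data to noisy query answers by least squares is the projection mechanism of \citet{nikolov2013}, which \citet{aydore2021} applied to relaxed synthetic data. Lemma~1 of \citet{nikolov2013} assumes that the true answers are feasible. Here they may be infeasible, because the synthetic tables are fixed beforehand. This situation is familiar in statistics as convex aggregation, where bounds with leading constant one are known \citep{juditsky2000,lecue2013}. The comparison of objective values that we use is the classical ``basic inequality'' for least squares \citep[see, e.g.,][]{rigollet2015}. We claim no novelty for that device, only for the observation that it replaces all of the geometry in the proof of \citet{alim2024}.

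Another line of work studies samples of fixed size with prescribed inclusion probabilities \citep{deville1998,srinivasan2001}. The closest works to our second proof are \citet{chauvet2020} and \citet{foster2024}, who obtain tail bounds in terms of the sample size from martingale representations. The former treat conditionally negatively associated designs and Brewer's method, and the latter treat the pivotal method. A draw within a group can be carried out by pivotal steps, so the sampler studied here could also be approached through that literature. Our argument is in the same spirit, but it applies to the recursion as given and needs no translation into another scheme. Its key identity is the within-cluster and between-cluster decomposition of two-stage survey sampling \citep{cochran1977}, with a change of sign from the complement step. To our knowledge, the only earlier proofs of the two theorems themselves are those of \citet{alim2024}.

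\section{Preliminaries and Problem Formulation}
\label{sec:prel}

We fix notation, recall the fitting step, and state the two bounds to be proved. All logarithms are natural, $[N]\defined\{1,\dots,N\}$, and $\beta\in(0,1)$ is a failure probability.

\subsection{Relational Database and Marginal Queries}

A relational database consists of two tables of categorical records and a bipartite graph between them, whose edges are called relationships. The real database has $m$ relationships and maximum degree at most $d_{\max}$. A cross-table $k$-way \emph{workload} is a set of $k$ features that meets both tables. Each assignment of values to these features defines a \emph{query}, whose answer is the fraction of relationships whose two endpoints match the assignment. Let $W$ be the number of workloads, and let $\ba$ be the vector of real answers to all their queries.

Fix any two synthetic tables, and index the $N=n_1^{\mathrm{syn}}n_2^{\mathrm{syn}}$ pairs of their records by $[N]$. Let $s\in[N]$ be the desired number of synthetic relationships, written $m^{\mathrm{syn}}$ in \citet{alim2024}. A vectorized weighted bi-adjacency matrix is a point of
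\[
\Omega\defined\{\bb\in[0,1]^N \mid \ones^T\bb=s\}.
\]
Let $\bQ$ be the binary matrix that records which pairs (columns) match which queries (rows), and let $\bp_1,\dots,\bp_N$ be its columns. The answers given by $\bb\in\Omega$, and their per-workload mean squared error, are
\begin{equation}
\label{eq:answers}
\by(\bb)\defined\frac1s\bQ\bb=\sum_{j=1}^N\frac{b_j}{s}\,\bp_j,
\qquad
\mse(\bb)\defined\frac1W\|\by(\bb)-\ba\|_2^2 .
\end{equation}
Thus $\by(\bb)$ is a weighted average of the columns. A pair of records matches exactly one query in each workload, so every column has exactly $W$ ones.

\subsection{The Relaxed Optimization}

The utility theorem concerns one iteration of the algorithm in which every workload is measured. For a privacy budget $(\epsilon_{\mathrm{rel}},\delta_{\mathrm{rel}})$, the algorithm draws fresh noise $\bw\sim\mathcal N(\bm 0,\sigma^2\bm I)$, where
\[
\sigma\defined\frac{d_{\max}\sqrt W}{m\sqrt{\rho}},
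\qquad
\rho\defined\Big(\sqrt{\epsilon_{\mathrm{rel}}+\log(1/\delta_{\mathrm{rel}})}-\sqrt{\log(1/\delta_{\mathrm{rel}})}\Big)^2 .
\]
It then computes a minimizer $\hat\bb$ over $\Omega$ of the noisy loss
\[
f(\bb)\defined\|\by(\bb)-\ba-\bw\|_2^2 .
\]
The benchmark is a fixed minimizer $\bb^*$ of $\mse$ over $\Omega$, which does not depend on $\bw$.

\subsection{Problem Formulation}

In its precise form \citep[Appendix~D.7]{alim2024}, the utility theorem states that with probability at least $1-\beta$,
\begin{equation}
\label{eq:old_utility}
\mse(\hat\bb)\le 8\,\mse(\bb^*)+\frac{8\sqrt2\,d_{\max}}{m\sqrt\rho}\sqrt{\log\frac{2N}{\beta}} .
\end{equation}
The concentration theorem concerns the sampler recalled in Section~\ref{sec:ubs}, which rounds any $\bx\in\Omega$ to a binary vector $\bb\in\Omega$. For any set $\mathcal Q$ of rows of $\bQ$, it states that with probability at least $1-\beta$,
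\begin{equation}
\label{eq:old_sampling}
\max_{\bq\in\mathcal Q}\ \frac1s\big|\bq^T(\bb-\bx)\big|\le\frac1s\sqrt{\frac N2\log\frac{2|\mathcal Q|}{\beta}} .
\end{equation}
Our goal is to prove \eqref{eq:old_utility} and \eqref{eq:old_sampling} with no additional assumptions. We leave the algorithm unchanged, and we neither use nor revisit its privacy and runtime analyses.

\section{Main Results}
\label{sec:main}

We begin with the utility theorem. The noisy loss differs from the true squared error by an affine function of the answers. Since the answers are an average of $N$ fixed columns, it is enough to control this function at those $N$ points.

\begin{theorem}
\label{thm:utility}
For any synthetic tables, with probability at least $1-\beta$,
\[
\mse(\hat\bb)\le \mse(\bb^*)+\frac{4\,d_{\max}}{m\sqrt\rho}\sqrt{\log\frac{N}{\beta}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:utility}.
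\end{proof}

Each term on the right is at most its counterpart in \eqref{eq:old_utility}, so the original theorem follows. Because the leading constant is one, the error approaches the best achievable error, rather than a multiple of it, as the noise term vanishes.

The proof uses optimality only through the inequality $f(\hat\bb)\le f(\bb^*)$. If a solver returns a feasible point whose noisy loss is within $\gamma$ of the minimum, the same proof gives the bound with an extra term $\gamma/W$. It also applies when $\Omega$ is replaced by any fixed nonempty closed subset, such as its binary points or the points satisfying one-to-many constraints.

\section{Unbiased Sampling}
\label{sec:ubs}

We now turn to rounding. The sampler $\UBS(\bx,s)$ of \citet{alim2024} takes a vector $\bx\in[0,1]^N$ with integer sum $s\ge0$ and returns a set of indices, which we identify with its indicator vector $\bb$.

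\paragraph{Base cases.} If $s=0$ or $s=N$, return $\bb=\bx$. If $s=1$, return one index drawn from the distribution $\bx$. In all other cases, perform the next three steps.

\paragraph{Merging.} Split $[N]$ from left to right into groups $G_1,\dots,G_L$. An index joins the current group unless it would push the group's mass above $1$, in which case it starts the next group. The masses $\pi_g\defined\sum_{i\in G_g}x_i$ therefore satisfy
\begin{equation}
\label{eq:greedy}
\pi_g\le1,\qquad \pi_g+\pi_{g+1}>1\ \ (g<L),\qquad \sum_{g=1}^L\pi_g=s .
\end{equation}

\paragraph{Complement.} Set $x'_g\defined1-\pi_g$ and compute $\bb'=\UBS(\bx',L-s)$. Group $g$ is kept if $b'_g=0$.

\paragraph{Sampling.} In each group, draw an index $Z_g$ with $\mathbb P(Z_g=i)=x_i/\pi_g$ for $i\in G_g$, independently of the other groups and of $\bb'$. Return the indices drawn in the kept groups. (The other draws are unused and only simplify notation.)

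\medskip
Our key idea is to merge the query along with the weights. Given $\bq\in[0,1]^N$, define $\bq'\in[0,1]^L$ by averaging within groups:
\begin{equation}
\label{eq:average}
q'_g\defined\E[q_{Z_g}]=\frac1{\pi_g}\sum_{i\in G_g}x_iq_i .
\end{equation}
The error on $\bq$ is then the error of the draws in the kept groups, minus the error of the recursive call on $\bq'$. Averaging does not preserve binary queries, so we state the theorem for all queries with values in $[0,1]$. This stronger statement can be proved by a direct induction.

\begin{theorem}
\label{thm:sampling}
Let $\bx\in[0,1]^N$ have integer sum $s$, and put $v\defined\min\{N,3s\}$. Then $\UBS(\bx,s)$ terminates, its output $\bb$ has exactly $s$ ones, and
\begin{equation}
\label{eq:mgf}
\E\big[e^{\lambda\,\bq^T(\bb-\bx)}\big]\le e^{\lambda^2v/8}
\qquad\text{for all }\bq\in[0,1]^N\text{ and }\lambda\in\mathbb R .
\end{equation}
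Consequently, $\E[\bb]=\bx$. Moreover, if $s\ge1$ and $\mathcal Q\subset[0,1]^N$ is finite and nonempty, then with probability at least $1-\beta$,
\begin{equation}
\label{eq:new_sampling}
\max_{\bq\in\mathcal Q}\ \frac1s\big|\bq^T(\bb-\bx)\big|\le\frac1s\sqrt{\frac v2\log\frac{2|\mathcal Q|}{\beta}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:sampling}.
\end{proof}

Since $v\le N$, this proves \eqref{eq:old_sampling}. Since $v\le3s$, it also bounds the rounding error by $\sqrt{3\log(2|\mathcal Q|/\beta)/(2s)}$, however large the tables are. The difference matters for sparse databases.

\begin{example}
The \texttt{MovieLens} data used by \citet{alim2024} have $6{,}040$ users, $3{,}883$ movies, and $10{,}075$ relationships. Take a synthetic database of the same size, with $|\mathcal Q|=10^4$ and $\beta=0.05$. The right side of \eqref{eq:old_sampling} is about $1.22$, which exceeds the trivial bound of $1$. The right side of \eqref{eq:new_sampling} is about $0.044$.
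\end{example}

\section{Conclusion and Future Work}

We proved both utility guarantees of \citet{alim2024}, with sharper bounds, from one comparison of objective values and one recursive identity. We do not reprove that the sampler is negatively associated. That property is of interest in itself, but it appears in neither statement and is needed for neither proof. Like the original utility theorem, Theorem~\ref{thm:utility} covers a single iteration that measures all workloads. A natural next step is to find a similarly short analysis of adaptive workload selection and random slicing.

\appendix

\section{Background on Concentration Inequalities}
\label{apx:background}

We use two textbook facts and include their proofs for completeness.

\begin{lemma}[\citealp{hoeffding1963}]
\label{lem:hoeffding}
If $X$ takes values in $[0,1]$, then $\E[e^{\lambda(X-\E X)}]\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb R$.
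\end{lemma}
\begin{proof}
Let $\psi(\lambda)$ be the logarithm of the left side, so $\psi(0)=\psi'(0)=0$. The derivative $\psi''(\lambda)$ is the variance of $X$ under the law reweighted by $e^{\lambda X}$. This is at most $1/4$ because $|X-1/2|\le1/2$. Taylor's theorem gives $\psi(\lambda)\le\lambda^2/8$.
\end{proof}

\begin{lemma}[Chernoff and union bounds]
\label{lem:max}
Let $\tau>0$, and suppose $\E[e^{\lambda X_j}]\le e^{\lambda^2\tau/2}$ for all $\lambda>0$ and $j\in[n]$. Then $\max_jX_j\le\sqrt{2\tau\log(n/\beta)}$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Let $t$ be the stated bound. Markov's inequality with $\lambda=t/\tau$ gives $\mathbb P(X_j>t)\le e^{-t^2/(2\tau)}=\beta/n$. Sum over $j$.
\end{proof}

A centered Gaussian variable with variance at most $\tau$ satisfies the hypothesis of Lemma~\ref{lem:max}.

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:utility}}
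\label{apx:utility}

\begin{proof}
Write $\hat\by=\by(\hat\bb)$ and $\by^*=\by(\bb^*)$. Expanding the squares in $f(\hat\bb)\le f(\bb^*)$ gives
\[
\|\hat\by-\ba\|_2^2-\|\by^*-\ba\|_2^2
\;\le\;2\langle\bw,\hat\by-\by^*\rangle
\;\le\;2\max_{j\in[N]}\langle\bw,\bp_j-\by^*\rangle ,
\]
where the second step holds because $\hat\by$ is an average of the $\bp_j$ by \eqref{eq:answers}.

The fixed vectors $\bp_j$ and $\by^*$ each have entries in $[0,1]$ that sum to $W$, so $\|\bp_j-\by^*\|_2^2\le\|\bp_j-\by^*\|_1\le2W$. Hence each term in the maximum is a centered Gaussian with variance at most $2W\sigma^2$. By Lemma~\ref{lem:max}, with probability at least $1-\beta$ the right side is at most
\[
4\sigma\sqrt{W\log(N/\beta)}=W\cdot\frac{4\,d_{\max}}{m\sqrt\rho}\sqrt{\log(N/\beta)} .
\]
Dividing by $W$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}
\label{apx:sampling}

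\begin{proof}
We prove termination, the sample size, and \eqref{eq:mgf} by strong induction on $s$, for all $N$ at once. In the base cases, the first two claims are clear. There \eqref{eq:mgf} holds because either $\bb=\bx$, or $s=1$ and Lemma~\ref{lem:hoeffding} applies to $\bq^T\bb\in[0,1]$, whose mean is $\bq^T\bx$.

Now let $2\le s<N$. By \eqref{eq:greedy}, we have $L\ge s\ge2$ and every $\pi_g$ is positive. Also $L<2s$, since otherwise $s$ disjoint pairs of adjacent groups would have total mass greater than $s$. So $\bx'\in[0,1]^L$ has integer sum $L-s<s$, and the induction hypothesis applies to the recursive call. In particular, exactly $s$ groups are kept, and $\bb$ has $s$ ones.

With $\bq'$ as in \eqref{eq:average}, we have $\bq^T\bb=\sum_g(1-b'_g)\,q_{Z_g}$ and $\bq^T\bx=\sum_g(1-x'_g)\,q'_g$. Subtracting gives
\[
\bq^T(\bb-\bx)=\sum_{g:\,b'_g=0}\big(q_{Z_g}-q'_g\big)\;-\;(\bq')^T(\bb'-\bx').
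\]
Given $\bb'$, the sum consists of $s$ independent centered terms. A term vanishes if its group is a singleton, and at most $\sum_g(|G_g|-1)=N-L$ groups are not singletons. Applying Lemma~\ref{lem:hoeffding} to the remaining terms conditionally on $\bb'$, and then the induction hypothesis to $\bq'$ and $-\lambda$, we obtain
\[
\E\big[e^{\lambda\,\bq^T(\bb-\bx)}\big]
\le e^{\lambda^2\min\{s,\,N-L\}/8}\;\E\big[e^{-\lambda(\bq')^T(\bb'-\bx')}\big]
\le e^{\lambda^2(\min\{s,\,N-L\}+L)/8}.
\]
Since $\min\{s,N-L\}+L=\min\{s+L,N\}\le v$, the induction is complete.

Finally, Jensen's inequality and \eqref{eq:mgf} give $\lambda\,\bq^T(\E[\bb]-\bx)\le\lambda^2v/8$ for all real $\lambda$. Taking $\bq$ to be a coordinate vector and letting $\lambda\to0$ from both sides shows that $\E[\bb]=\bx$. The bound \eqref{eq:new_sampling} is Lemma~\ref{lem:max} with $\tau=v/4$, applied to the $2|\mathcal Q|$ variables $\pm\bq^T(\bb-\bx)$.
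\end{proof}

\end{document}
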